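# Dimension-Free Reverse Pinsker Inequalities for Log-Concave Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the relative entropy of an arbitrary log-concave measure by its total variation or squared Hellinger distance to a reference measure, with no dependence on the dimension and no bound on the likelihood ratio. The convex potentials whose exponential families admit such bounds are characterized, and the optimal leading constant is found for every $f$-divergence of moderate growth.

## I. Introduction

A reverse Pinsker inequality bounds the relative entropy $D(P\|Q)$, or another $f$-divergence, by the total variation distance $\delta$. Together with their Hellinger versions, these inequalities serve in Bayesian nonparametrics to place metric balls inside relative entropy neighbourhoods. When $m\le dP/dQ\le M$, Binette [1], following Sason and Verdú [2], obtained the optimal bound
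$$D_f(P\|Q)\le\delta\left(\frac{f(m)}{1-m}+\frac{f(M)}{M-1}\right).\tag{1}$$
On $\mathbb R^n$, however, $M$ is often infinite or grows quickly with $n$. Moment conditions on the likelihood ratio can take its place [3], [4], but they have to be verified for each pair of measures. For isotropic log-concave $P$ and the standard Gaussian $Q$, Meckes and Meckes [5] removed such conditions at the cost of a factor at least linear in $n$ (see [6] for a discrete analogue). Dimension-free comparisons are known between two Gaussian mixtures with boundedly supported mixing distributions [7].

We show that convexity can replace the bound $M$ at no cost in the dimension. Theorem 1 applies to every log-concave $P$ and every reference density $e^{-U}$ whose Bregman divergence is symmetric up to a constant factor. It needs no product structure and no condition number, and it covers all convex polynomials $U$ of bounded degree. Theorem 2 shows that this symmetry is necessary for the bound to hold throughout the exponential family generated by $U$. Theorem 5 treats smooth references that need not be log-concave, and identifies the governing quantity there as the Poincaré constant.

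The proofs use the dilation inequality of Nazarov, Sodin and Volberg [8], [9] and Klartag's needle decomposition [10]. Our use of a guiding function follows Klartag's proof in [10] of a theorem of E. Milman [11]. One-sided deviation bounds for convex functions without a Lipschitz assumption appear in [12]. The relative information considered here is in general neither convex nor concave.

Section II states the results, Section III works out examples, and Section IV contains the proofs.

## II. Main results

Throughout, $P\ll Q$ are distinct probability measures with densities $p,q$ on $\mathbb R^n$, and **$p$ is log-concave**. We write $K$ for the interior of the support of $P$, and $g=\log(p/q)$ for the relative information on $K$. Set
$$\delta=D_{TV}(P,Q)=\sup_A|P(A)-Q(A)|,\qquad H^2=\int(\sqrt p-\sqrt q)^2 .$$
Recall that $H^2\le2\delta$ and $H^2\le D(P\|Q)=\mathbb E_P[g]$. For a convex $f:[0,\infty)\to\mathbb R$ with $f(1)=0$, let $D_f(P\|Q)=\mathbb E_Q[f(dP/dQ)]$. The symbols $c,C,\delta_0$ denote positive universal constants, and $C_k$ depends only on $k$. The values of $c,C,C_k$ may change from line to line.

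The Bregman divergence of a differentiable convex function $U:\mathbb R^n\to\mathbb R$ is
$$B(x,y)=U(x)-U(y)-\langle\nabla U(y),x-y\rangle .$$
Given $k\ge2$, we call $U$ *$k$-symmetric* if
$$B(x,y)+B(y,x)\le k\,B(x,y)\quad\text{for all }x,y.\tag{2}$$
This condition is familiar from optimization [13] and from Monge–Ampère theory [14]. Sums, positive multiples and affine substitutions preserve it with the same $k$. Let $\mathcal Q_k$ be the class of probability measures, in any dimension, with density proportional to $e^{-U}\mathbf 1_\Omega$ for some $k$-symmetric $U$ and some open convex set $\Omega$.

**Theorem 1.** *If $Q\in\mathcal Q_k$, then*
$$D(P\|Q)\le C_k\,H^2\,\frac{\log\frac{e}{1-\delta}}{(1-\delta)^k}.\tag{3}$$
*If moreover $\delta\le\delta_0$, then $\mathbb E_P[g^2]\le C_kH^2$ and, with $\varepsilon(t)=(\log\frac1t)^{-1/(k-1)}$,*
$$D(P\|Q)\le\big(1+C_k\varepsilon(\delta)\big)\,\delta,\qquad D(P\|Q)\le\big(2+C_k\varepsilon(H^2)\big)\,H^2.\tag{4}$$

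In particular, $D(P\|Q)$ and $H^2$ are equivalent in all dimensions as long as $\delta$ stays away from $1$. The bound is unaffected by changing the temperature of $Q$, tilting it, or conditioning it on a convex set. No other differentiable convex potentials have this property.

**Theorem 2.** *Let $U:\mathbb R^n\to\mathbb R$ be convex and differentiable. Consider all pairs in which $P$ is uniform on a bounded open convex set $\Omega$ and $q\propto e^{-\lambda U+\langle\theta,\cdot\rangle}\mathbf 1_\Omega$, with $\lambda>0$ and $\theta\in\mathbb R^n$. If $D(P\|Q)\le N$ for every such pair with $\delta\le1/2$, then $U$ is $k$-symmetric with $k=48(N+\log2)$.*

We now turn to optimal bounds. For $0<\delta<1$, let $\mathcal L(\delta,Q)$ be the set of log-concave $P\ll Q$ with $D_{TV}(P,Q)\le\delta$.

**Corollary 3.** *Suppose that, for some $a>0$,*
$$f(t)\le t\exp\big(a(\log t)^{1/k}\big)\quad\text{for all large }t.\tag{5}$$
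*Then, as $\delta\to0$ and uniformly over $Q\in\mathcal Q_k$,*
$$\sup_{P\in\mathcal L(\delta,Q)}D_f(P\|Q)=\delta\,\big(f(0)+f'(1+)+o(1)\big).$$

*Remark 1.* The leading term is the right-hand side of (1) with $m=0$ and $M\downarrow1$. Thus log-concavity acts to first order like the strongest possible upper bound on a likelihood ratio that may in fact be unbounded.

For the standard Gaussian measure $\gamma_n$, we also determine the behaviour as $\delta\to1$.

**Corollary 4.** *Let $\Psi_n(\delta)=\sup_{P\in\mathcal L(\delta,\gamma_n)}D(P\|\gamma_n)$. Uniformly in $n$,*
$$\Psi_n(\delta)=\delta+\Theta\Big(\frac{\delta}{\log(1/\delta)}\Big)\quad(\delta\to0),\qquad \Psi_n(\delta)=(8+o(1))\frac{\log\frac1{1-\delta}}{(1-\delta)^2}\quad(\delta\to1).$$
*On all of $(0,1)$, $\Psi_n(\delta)$ is within universal factors of $\delta(1-\delta)^{-2}\log\frac e{1-\delta}$. If (5) with $k=2$ fails for every $a$, then $\sup_{P\in\mathcal L(\delta,\gamma_n)}D_f(P\|\gamma_n)=\infty$ for every $\delta$.*

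The last result does not assume that $Q$ is log-concave. The Poincaré constant $\sigma_\mu^2$ of a measure $\mu$ is the least number such that $\operatorname{Var}_\mu(h)\le\sigma_\mu^2\,\mathbb E_\mu|\nabla h|^2$ for all Lipschitz $h$. It is finite when $\mu$ is log-concave [15].

**Theorem 5.** *Suppose that $g-\beta|x|^2/2$ is concave on $K$ for some $\beta\ge0$, as is the case when $\nabla^2\log q\succeq-\beta\,\mathrm{Id}$. Let $\kappa=\beta\min\{\sigma_P^2,\sigma_Q^2\}$. Then*
$$D(P\|Q)\le C(1+\kappa)\,H^2\,\frac{\log^2\frac e{1-\delta}}{(1-\delta)^2},\tag{6}$$
*and $\mathbb E_P[g^2]\le C(1+\kappa)^2H^2$ when $\delta\le\delta_0$.*

*Conversely, for every log-concave $P$ and every $\beta>0$, some $Q$ satisfying the hypothesis has $\delta\le1/2$ and $D(P\|Q)\ge c\beta\sigma_P^2-\log2$.*

*Remark 2.* The factor $\beta\sigma_P^2$ is therefore of the right order for each individual $P$. Letting $\beta\to\infty$ shows that (6) with $\kappa=\beta\|\operatorname{Cov}P\|_{\mathrm{op}}$ is equivalent to the Kannan–Lovász–Simonovits inequality $\sigma_P^2\le C\|\operatorname{Cov}P\|_{\mathrm{op}}$ proposed in [15]. Outside the setting of Corollary 4, we do not claim that the powers of $1-\delta$ in (3) and (6) are optimal.

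## III. Examples

### A. Polynomial and power potentials

Every convex polynomial of degree at most $d$, where $d\ge2$, is $d^2$-symmetric. Indeed, $\psi(t)=B(y+t(x-y),y)$ is a polynomial of degree at most $d$ mapping $[0,1]$ into $[0,\psi(1)]$. Markov's polynomial inequality gives $\psi'(1)\le d^2\psi(1)$, which is (2). For instance, the lattice potentials
$$U(x)=\sum_i a_ix_i^4+\sum_{i,j}b_{ij}(x_i-x_j)^2,\qquad a_i>0,\ b_{ij}\ge0,$$
satisfy Theorem 1 with one constant for all graphs and all coupling strengths.

For $1<r<\infty$, the function $|t|^r$ is $k$-symmetric for some $k=k(r)$. This is because $B(y,x)/B(x,y)$ is homogeneous of degree zero and extends continuously to the unit circle. The same $k$ works for every sum $\sum_i|\langle a_i,x\rangle-b_i|^r$.

When $P$ and $Q$ both have potentials of these kinds and $\delta\le1/2$, it follows that $D(P\|Q)$, $D(Q\|P)$ and $H^2$ agree up to dimension-free factors.

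### B. Gaussian reference

For isotropic $P$, Proposition 7 of [5] reads
$$D(P\|\gamma_n)\le C\max\{\log^2(n/\delta),\,n\log(n+1)\}\,\delta,$$
and it is noted there that a bounded isotropic constant reduces $n\log(n+1)$ to $n$. Corollary 4 replaces the whole coefficient by $1+o(1)$ as $\delta\to0$, without isotropy. Small translates of $\gamma_n$ show that the constant $2$ in (4) is also optimal.

For the Hellinger divergence of order $\alpha$, where $f(t)=(t^\alpha-1)/(\alpha-1)$, the supremum over $\mathcal L(\delta,\gamma_n)$ is $(1+o(1))\delta$ if $0<\alpha<1$ and is infinite if $\alpha>1$.

### C. Relative entropy neighbourhoods

Posterior contraction theorems [16] require prior mass on the sets $\{Q:D(P\|Q)\le\epsilon^2,\ \mathbb E_P[g^2]\le\epsilon^2\}$. Suppose the true distribution $P$ is log-concave and $Q$ is a location mixture of $N(\theta,h^2\mathrm{Id})$, with an arbitrary mixing distribution. Then $\log q+|x|^2/(2h^2)$ is convex, so Theorem 5 applies with $\beta=h^{-2}$. Since $\delta\le H$, the neighbourhood contains every such mixture with
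$$H\le\frac{c\,\epsilon}{1+\sigma_P^2/h^2},\qquad 0<\epsilon\le1 .$$
Unlike Theorem 5 of [3], this involves no logarithm of $1/\epsilon$ and no moment of $p/q$.

## IV. Proofs

The argument rests on an extrapolation bound: if $g$ is small at two points of a line, it cannot be large just beyond them.

For a subset $A$ of a line, call a point $x$ of that line *$(s,r)$-reachable from $A$* if there are distinct $y,z\in A$ with
$$z\in[y,x],\qquad |x-z|\le s|z-y|,\qquad|x-y|\le r .$$

**Lemma 6.** *Let $U$ be convex and differentiable, and let $g-U$ be concave on $K$. If $x,y,z\in K$ are as above and $|g(y)|,|g(z)|\le\tau$, then*
$$g(x)\le(1+2s)\tau+B(x,y).$$

*Proof.* The function $h=g-B(\cdot,y)$ is concave, with $h(y)\ge-\tau$ and $h(z)\le\tau$. Write $x=z+s'(z-y)$ with $0\le s'\le s$. Then $h(x)\le(1+s')h(z)-s'h(y)\le(1+2s)\tau$. ∎

Under a log-concave measure on the line, most points are reachable.

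**Lemma 7.** *Let $\mu$ be a probability measure with a positive log-concave density on an open interval $I$. Let $A\subset I$ be relatively closed, with diameter at most $\ell$ and $\mu(A)\ge1-\eta$, where $0<\eta<1$.*

*(a) For $s>0$, all points outside a set of measure at most $\eta^{1+s}$ are $(s,(1+s)\ell)$-reachable.*

*(b) Suppose $\eta\le10^{-3}$ and put $L=\log\frac{1-\eta}\eta$. For $s\ge0$, all points outside a set of measure at most $2\eta e^{-s}$ are $(s+1,(s+3)\ell/L)$-reachable.*

*Proof.* (a) Let $A'$ be the set of points $x$ lying in some interval $I'$ with $|I'|<(1+s)|A\cap I'|$. The dilation inequality of [8], in the form of inequality (4) of [9], states that $1-\mu(A')\le(1-\mu(A))^{1+s}$.

Given $x\in A'$, split $I'$ at $x$. One of the two pieces satisfies the same strict inequality. It therefore contains points $y,z\in A$, with $z$ the nearer to $x$, such that $|x-y|<(1+s)|z-y|$. These points are as required.

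(b) Let $x_-<x_+$ be the quantiles of orders $\eta$ and $1-\eta$, and let $d=(x_+-x_-)/L$. We have $\inf A\le x_-$ and $\sup A\ge x_+$, so $d\le\ell/L$.

The function $-\log\mu((x,\infty))$ is convex and increases by $L$ between $x_-$ and $x_+$. Its slope is thus at least $1/d$ from $x_+$ on. Hence the density at $x_+$ is at least $\eta/d$, and
$$\mu((x_++sd,\infty))\le\eta e^{-s}.$$
The symmetric statements hold at $x_-$. By log-concavity, the density is at least $\eta/d$ throughout $[x_-,x_+]$. Every closed subinterval of $[x_-,x_+]$ of length $d$ then meets $A$. Otherwise a slightly larger interval would miss $A$ and have measure greater than $\eta$.

Now let $\frac12(x_-+x_+)\le x\le x_++sd$ and put $x'=\min\{x,x_+\}$. Since $L\ge6$, we have $x'-3d\ge x_-$. Choose
$$z\in A\cap[x'-d,x'],\qquad y\in A\cap[x'-3d,x'-2d].$$
Then $z-y\ge d$, $x-z\le(s+1)d$ and $x-y\le(s+3)d$. Points to the left of the midpoint are treated symmetrically. ∎

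The reduction to one dimension is the following form of Klartag's theorem.

**Lemma 8.** *For every Borel set $E\subset K$ there are a $1$-Lipschitz function $u$ on $\mathbb R^n$ and a representation $P=\int P_I\,d\pi(I)$ as a mixture of probability measures such that, for $\pi$-almost every $I$:*

1. *$I\subset K$ is an open interval of a line, and $|u(x)-u(y)|=|x-y|$ on $I$;*
2. *$P_I$ has density $p\,w_I$ on $I$, with $w_I$ positive and log-concave;*
3. *$P_I(E)=P(E)$.*

*Proof.* The case $n=1$ is trivial. We may assume $0<P(E)<1$, since otherwise the decomposition for any other set satisfies item 3.

Let $h$ be integrable on $K$ with zero integral and finite first moment. Theorems 1.4 and 1.5 of [10] provide a $1$-Lipschitz $u$ and a set off which $h=0$ almost everywhere. On that set, Lebesgue measure disintegrates into measures with positive log-concave densities on intervals satisfying item 1, and $h$ has zero integral for almost every one of them. Apply this to $h=p\,(\mathbf 1_E-P(E))$, which vanishes nowhere on $K$. Multiply the resulting measures by $p$, normalize them, and extend $u$ to $\mathbb R^n$. ∎

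We call the intervals $I$ *needles*. By item 3, it suffices to bound $P_I(E)$ on a single needle of our choice. The next lemma controls the Bregman term there.

**Lemma 9.** *Let $U$ be $k$-symmetric. Put $\omega(t)=\max\{t^k,t^{k/(k-1)}\}$ and $c_k=2^k(k-1)^2$. Then*
$$B(y+th,y)\le\omega(t)B(y+h,y)\qquad(t\ge0).\tag{7}$$
*Let $\nu$ be a finite measure on an open interval $I$ of a line, with density $e^{-U}w$ for a positive log-concave $w$. For each $T>0$ there is a compact interval $J$ of that line such that $\nu(I\setminus J)\le e^{-T}\nu(I)$ and*
$$B(z,y)\le c_kT\qquad(y,z\in J).\tag{8}$$
*Moreover, if $y\in J$ and $x$ is a point of the line with $|x-y|\le t|J|$, then*
$$B(x,y)\le C_kT\omega(t).\tag{9}$$

*Proof.* Let $S(x,y)=B(x,y)+B(y,x)=\langle\nabla U(x)-\nabla U(y),x-y\rangle$. This quantity does not decrease when the segment $[x,y]$ is extended, and (2) gives $S/k\le B\le(1-1/k)S$. For $\psi(t)=B(y+th,y)$ we have $t\psi'(t)=S(y+th,y)$. Hence $t^{-k}\psi(t)$ is non-increasing and $t^{-k/(k-1)}\psi(t)$ is non-decreasing. This proves (7).

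Identify the line with $\mathbb R$. Extend the convex function $W=U-\log w$ to the closure of $I$ by taking limits, which may be $+\infty$. As $e^{-W}$ is integrable, $W$ attains its minimum at some $x_0$, and
$$J=\{W\le W(x_0)+T\}=[y_0,z_0]$$
is a compact interval of positive length. If $z_0\in I$, convexity gives $W(z_0+t)\ge W(x_0+t)+T$ whenever $t>0$ and $z_0+t\in I$. Thus $\nu((z_0,\infty))\le e^{-T}\nu((x_0,\infty))$, and this is trivial if $z_0\notin I$. Adding the analogous bound on the left gives $\nu(I\setminus J)\le e^{-T}\nu(I)$.

For $x\in J$ and $x_t=x_0+t(x-x_0)$ with $0<t<1$, convexity of $W-U$ gives
$$0\le W(x_t)-W(x_0)\le U(x_t)-U(x_0)+t\big[(W-U)(x)-(W-U)(x_0)\big].$$
Dividing by $t$ and letting $t\to0$ shows that $B(x,x_0)\le W(x)-W(x_0)\le T$.

By symmetry we may assume $z_0-x_0\le x_0-y_0$. Then (7) and (2) give
$$B(z_0,y_0)\le2^kB(x_0,y_0)\le2^k(k-1)T.$$
For $y,z\in J$ it follows that $B(z,y)\le(1-1/k)S(y_0,z_0)\le c_kT$, which is (8). Finally, for $y\in J$,
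$$B(y+|J|,y)\le S(y_0,y_0+2|J|)\le k2^kB(z_0,y_0)\le k2^kc_kT .$$
The same bound holds for $B(y-|J|,y)$, and (9) follows from (7). ∎

Combining these lemmas gives dimension-free tail bounds for the relative information.

**Lemma 10.** *Let $Q\in\mathcal Q_k$.*

*(a) If $\rho=1-\delta-3e^{-\tau}>0$, then for $v>1$,*
$$P\big(g>\tau(2v+c_kv^k)\big)\le e^{-\rho v}.$$

*(b) If $0<\tau\le1$, $0<\eta\le10^{-3}$ and $P(|g|>\tau)\le\eta/2$, then for $s\ge0$ and $L=\log\frac{1-\eta}{\eta}$,*
$$P\big(g>(2s+3)\tau+C_k(s+3)^kL^{-1/(k-1)}\big)\le2\eta e^{-s}.$$

*Proof.* Since $P\ll Q$, we have $K\subset\Omega$, and $g-U=\log p+\text{const}$ is concave on $K$. In particular $g$ is continuous there.

Apply Lemma 8 to the event $E$ whose probability is to be bounded. The measure $\nu_I=e^{-g}P_I$ has density proportional to $e^{-U}w_I$. Its total mass $m_I$ satisfies $\int m_I\,d\pi=Q(K)\le1$, so it is finite for almost every $I$. For a value of $T$ chosen below, let $J$ be the interval given by Lemma 9 for $\nu_I$, and put
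$$A=I\cap J\cap\{|g|\le\tau\}.$$

(a) Take $T=\tau$. On $I$ we have
$$\min\{1,e^{-g}\}\le\mathbf 1_A+e^{-\tau}(1+e^{-g})+e^{-g}\mathbf 1_{I\setminus J},$$
and therefore
$$P_I(A)\ge\mathbb E_{P_I}\min\{1,e^{-g}\}-e^{-\tau}-2e^{-\tau}m_I .$$
Since $\mathbb E_P\min\{1,e^{-g}\}=1-\delta$, the right-hand side has $\pi$-average at least $\rho$. Fix a needle with $P_I(A)\ge\rho$.

If $x\in I$ is $(v-1,v|J|)$-reachable from $A$, then Lemma 6, (7) and (8) give
$$g(x)\le(2v-1)\tau+v^kB(z,y)\le\tau(2v+c_kv^k),$$
so $x\notin E$. Lemma 7(a) yields $P(E)=P_I(E)\le(1-\rho)^v\le e^{-\rho v}$.

(b) Take $T=\log(2e/\eta)$, which is at most $2L$. Since $e^g\le e$ where $|g|\le\tau$,
$$P_I(I\setminus A)\le P_I(|g|>\tau)+e^{1-T}m_I .$$
The right-hand side has average at most $\eta$. Fix a needle with $P_I(A)\ge1-\eta$.

If $x\in I$ is $(s+1,(s+3)|J|/L)$-reachable, then Lemma 6 and (9) give
$$g(x)\le(2s+3)\tau+C_kL\,\omega\Big(\frac{s+3}L\Big)\le(2s+3)\tau+C_k(s+3)^kL^{-1/(k-1)} .$$
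With this constant in the definition of $E$, we have $x\notin E$, and Lemma 7(b) completes the proof. ∎

We also need some elementary estimates. From $\mathbb E_P|1-e^{-g}|\le2\delta$ and $\mathbb E_P(1-e^{-g/2})^2\le H^2$, together with $(1-e^{-1/2})^{-2}<7$, we get
$$\mathbb E_P|\min\{g,1\}|\le7\delta,\qquad\mathbb E_P\big[\min\{g,1\}^2\big]\le7H^2 .\tag{10}$$
Writing $g_+=\max\{g,0\}$, we also have
$$D(P\|Q)\le\delta+\tfrac12\mathbb E_P[g_+^2],\qquad D(P\|Q)\le2H^2+\mathbb E_P\min\{g_+^3/12,\ g_+\}.\tag{11}$$
To see this, write $D(P\|Q)=\mathbb E_Q[r\log r-r+1]$ with $r=dP/dQ$. The integrand is at most $1-r$ for $r\le1$ and at most $rg^2/2$ for $r>1$, which gives the first bound. For the second, the integrand is less than $2(\sqrt r-1)^2$ at $r=0$. Elsewhere it equals
$$2(\sqrt r-1)^2+r\int_0^g(1-e^{-t/2})^2\,dt,$$
and the integral is at most $\min\{g_+^3/12,g_+\}$.

*Proof of Theorem 1.* Let $\xi$ be a standard exponential variable and $V=\max\{1,\xi/\rho\}$. By Lemma 10(a), $g$ is stochastically dominated under $P$ by $\tau(2V+c_kV^k)$. Hence
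$$D(P\|Q)\le\tau\Big(2+c_k+\frac2\rho+\frac{c_k\Gamma(k+1)}{\rho^k}\Big)\quad\text{whenever }\rho=1-\delta-3e^{-\tau}>0.\tag{12}$$
The choice $\tau=\log\frac6{1-\delta}$ proves (3) when $H^2$ exceeds any fixed universal constant.

For small distances, let $j\in\{1,2\}$ and suppose that $\mathbb E_P|\min\{g,1\}|^j\le7\Delta$, where $0<\Delta\le\Delta_0$. Put $\varepsilon=\varepsilon(\Delta)$ and $\eta=14\Delta\varepsilon^{-j}$. We have $1/\log(1/\Delta)\le\varepsilon\le1$, so a small universal $\Delta_0\le10^{-4}$ ensures $\eta\le10^{-3}$ and $L\ge\frac12\log(1/\Delta)$.

Markov's inequality gives $P(|g|>\varepsilon)\le\eta/2$. Lemma 10(b) with $\tau=\varepsilon$ then shows that
$$P\big(g>C_k\varepsilon(1+s)^k\big)\le28\Delta\varepsilon^{-j}e^{-s}\qquad(s\ge0).\tag{13}$$
The event $\{g\le\varepsilon\}$ contributes at most $7\Delta\varepsilon$ to $\mathbb E_P[g_+^{j+1}]$. By (13) and the bound on $P(|g|>\varepsilon)$, its complement contributes at most $C_k\varepsilon^{j+1}\Delta\varepsilon^{-j}$. Thus
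$$\mathbb E_P[g_+^{j+1}]\le C_k\Delta\,\varepsilon(\Delta).$$

By (10), this applies to $(j,\Delta)=(1,\delta)$ and to $(j,\Delta)=(2,H^2)$ whenever $\Delta\le\Delta_0$. Together with (11), it proves (4) with $\delta_0=\Delta_0/2$, as well as the remaining case $H^2\le\Delta_0$ of (3). Finally, for $\delta\le\delta_0$ we have $\mathbb E_P[g^2]\le7H^2+\mathbb E_P[g_+^3]\le C_kH^2$. ∎

*Proof of Theorem 2.* Fix $x\ne y$ and let $\psi(t)=B(y+t(x-y),y)$. Choose any $\lambda>0$ with $\lambda\psi(1)\le1/4$, and set $\theta=\lambda\nabla U(y)$. Take for $\Omega$ a cylinder around the segment $\{y+t(x-y):0<t<3/2\}$, or the segment itself if $n=1$.

As the radius tends to zero, $\delta$ and $D(P\|Q)$ converge to their values for a one-dimensional pair. This pair consists of the uniform law on $(0,3/2)$ and the law with density $e^{-\lambda\psi}/Z$ with respect to it. Here $\frac23e^{-1/4}\le Z\le1$, and the limiting total variation distance is at most $1-\frac23e^{-1/4}<\frac12$. Consequently
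$$N\ge\frac{2\lambda}3\int_0^{3/2}\psi(t)\,dt+\log Z\ge\frac{\lambda\psi'(1)}{12}-\log2,$$
where we used $\psi\ge0$ and $\psi(t)\ge\psi'(1)(t-1)$ for $t\ge1$. Taking the supremum over admissible $\lambda$ gives $\psi'(1)\le48(N+\log2)\psi(1)$, which is (2). ∎

*Proof of Corollary 3.* Replacing $f$ by $\tilde f(t)=f(t)-f'(1+)(t-1)\ge0$ leaves the divergence unchanged. Fix $b>0$. As in [1], we bound $\tilde f$ by its chords on $[0,1]$ and $[1,e^b]$. With (5), this gives for $P\in\mathcal L(\delta,Q)$
$$D_f(P\|Q)\le\delta\Big(\tilde f(0)+\frac{\tilde f(e^b)}{e^b-1}\Big)+C_f\,\mathbb E_P\big[e^{ag^{1/k}}\mathbf 1_{\{g>b\}}\big],$$
where $C_f$ depends only on $f$, $a$ and $k$.

Inequality (13) holds with $j=1$ and $\Delta=\delta$. Writing $\zeta=(C_k\varepsilon(\delta))^{1/k}$, it gives
$$P(g>t^k)\le C_k\,\delta\,\zeta^{-k}e^{-t/\zeta}\qquad(t\ge\zeta).$$
Since $\zeta\to0$, the last expectation is $O\big(\delta\zeta^{-k}e^{-b^{1/k}/\zeta}\big)=o(\delta)$, uniformly in $P$ and $Q$. Letting $\delta\to0$ and then $b\to0$ proves the upper bound, because $\tilde f(0)=f(0)+f'(1+)$ and $\tilde f'(1+)=0$.

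For the lower bound, let $P$ be $Q$ conditioned on a half-space of measure $1-\delta$. Then $P\in\mathcal L(\delta,Q)$ and
$$D_f(P\|Q)=\delta f(0)+(1-\delta)f\Big(\frac1{1-\delta}\Big)=\delta\big(f(0)+f'(1+)+o(1)\big).\qquad∎$$

*Proof of Corollary 4.* Here $k=2$ and $c_2\Gamma(3)=8$. The upper bound as $\delta\to0$ is (4). The upper bound as $\delta\to1$ follows from (12) with $\tau=\Lambda+\log(3\Lambda)$, where $\Lambda=\log\frac1{1-\delta}$, since then $\rho=(1-\delta)(1-1/\Lambda)$. Both bounds remain valid when the distance is smaller than $\delta$.

For the lower bounds it suffices to take $n=1$ and form products with $\gamma_{n-1}$. Let $\varphi$ be the standard normal density.

First let $p(x)=\lambda e^{-\lambda(x+R)}\mathbf 1_{\{x>-R\}}$, where $R=\sqrt{2\log(1/\lambda)}-1$ and $\lambda\to0$. For small $\lambda$ we have $p\le\lambda\le\varphi$ on $[-R,R]$, so $D_{TV}(P,\gamma_1)\le\delta:=e^{-2\lambda R}$. This $\delta$ takes all values close to $1$, and
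$$D(P\|\gamma_1)\sim\frac1{\lambda^2}\sim\frac{4R^2}{(1-\delta)^2}\sim\frac{8\log\frac1{1-\delta}}{(1-\delta)^2}.$$

Next let $r_b(x)=\exp\big((x-b)_+^2/2\big)$ with $b\to\infty$. The function $r_b\varphi$ is log-concave, and
$$\delta_b:=\int(r_b-1)\,d\gamma_1\sim\varphi(b)/b^3$$
takes all small positive values. Choose $b'$ with $\gamma_1((-\infty,b'])=\delta_b$, and let $dP=r_b\mathbf 1_{\{x>b'\}}\,d\gamma_1$. Then $D_{TV}(P,\gamma_1)=\delta_b$. Since $r\log r-r+1\ge\frac12\log^2r$ for $r\ge1$,
$$D(P\|\gamma_1)-\delta_b\ge\int_b^\infty\frac{(x-b)^4}8\,d\gamma_1\sim\frac{3\varphi(b)}{b^5}\sim\frac{3\delta_b}{2\log(1/\delta_b)}.$$
The estimate on all of $(0,1)$ follows from these asymptotics, from (3), and from the bound $\Psi_n(\delta)\ge\log\frac1{1-\delta}\ge\delta$ given by half-spaces.

Finally, fix $b$ large enough that $\delta_b\le\delta$, and keep the last $P$. For all large $t$,
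$$D_f(P\|\gamma_1)\ge\tilde f(t)\,\gamma_1\big([b+\sqrt{2\log t},\infty)\big)\ge\frac{\tilde f(t)}t\,e^{-C(b)\sqrt{\log t}} .$$
If (5) with $k=2$ fails for every $a$, the right-hand side is unbounded in $t$. ∎

*Proof of Theorem 5.* We use Lemma 6 with $B(x,y)=\beta|x-y|^2/2$. Let $\mu\in\{P,Q\}$ have the smaller Poincaré constant, denoted $\sigma^2$. For each tail event $E$ below, take the decomposition and the function $u$ from Lemma 8, and put $G=\{|u-\mathbb E_\mu u|\le R\}$.

The Poincaré inequality implies $\mu(G^c)\le6e^{-R/\sigma}$ [17, Section 4.4]. The measure $\nu$ with density $\min\{p,q\}$ has mass $1-\delta$ and is dominated by $\mu$, so also $\nu(G^c)\le6e^{-R/\sigma}$. On each needle, the set
$$A=I\cap G\cap\{|g|\le\tau\}$$
is relatively closed, and it has diameter at most $2R$ by item 1 of Lemma 8.

First take $\tau=\log\frac{16}{1-\delta}$ and $R=\sigma\tau$. Since $\nu(|g|>\tau)\le2e^{-\tau}$,
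$$P(G\cap\{|g|\le\tau\})\ge1-\delta-8e^{-\tau}=\frac{1-\delta}2 .$$
Some needle therefore has $P_I(A)\ge(1-\delta)/2$. Lemmas 6 and 7(a) on this needle give
$$P\big(g>2\tau v+2\kappa\tau^2v^2\big)\le e^{-(1-\delta)v/2}\qquad(v>1).$$
Integrating proves (6) when $H^2>10^{-4}$.

If $H^2\le10^{-4}$, which holds when $\delta\le\delta_0$, take $\tau=1$ and $R=\sigma\log(6e/H^2)$. By (10) we have $P(|g|>1)\le7H^2$, and also
$$P(G^c\cap\{|g|\le1\})\le e\,\nu(G^c)\le H^2 .$$
Some needle therefore has $P_I(A)\ge1-\eta$ with $\eta=8H^2$. For this $\eta$ we have $2R/L\le4\sigma$. Lemmas 6 and 7(b) give
$$P\big(g>2s+3+8\kappa(s+3)^2\big)\le16H^2e^{-s}\qquad(s\ge0).$$
Together with $P(g>1)\le7H^2$, this yields
$$\mathbb E_P\big[g^i\mathbf 1_{\{g>1\}}\big]\le C(1+\kappa)^iH^2\qquad(i=1,2).$$
Both upper bounds now follow from (10) and (11).

For the converse, E. Milman's theorem [11] states that a log-concave $P$ admits a $1$-Lipschitz $u$ with $\operatorname{Var}_P(u)\ge c\sigma_P^2$. Let $u_0$ be a median of $u$. One of the sets $F=\{u\le u_0\}$ and $F=\{u\ge u_0\}$ then satisfies
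$$P(F)\ge\tfrac12,\qquad\mathbb E_P\big[\operatorname{dist}(\cdot,F)^2\big]\ge\tfrac12\operatorname{Var}_P(u).$$
Define $q=p\,e^{-\beta\operatorname{dist}(\cdot,F)^2/2}/Z$, so that $1/2\le Z\le1$. The function $\operatorname{dist}(x,F)^2-|x|^2$ is an infimum of affine functions, so $g-\beta|x|^2/2$ is concave. Since $q\ge p$ on $F$, we have $\delta\le1/2$. Finally,
$$D(P\|Q)=\frac\beta2\,\mathbb E_P\big[\operatorname{dist}(\cdot,F)^2\big]+\log Z\ge c\beta\sigma_P^2-\log2 .\qquad∎$$
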